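\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

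\begin{document}
\title{When Is Algorithmic Stability Testable?\\ Exact Power and a Smoothness Threshold\\ under Computational Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nothing is assumed about continuous data, certifying that a black-box learning algorithm is $(\epsilon,\delta)$-stable at training size $n$ is known to take about $n/\delta$ observations. We study how far this barrier falls when the algorithm stays arbitrary but the data have a positive $s$-smooth density in dimension $d$. If $s>d/2$, then order $n\log(1/\delta)$ observations are necessary and sufficient to separate instability probability $\delta/2$ from $\delta$, and order $1/\delta$ model fits are enough. A sufficiently stable algorithm can even be certified from $\kappa n$ observations, for any fixed $\kappa>1$, at an unavoidable cost of $\delta^{-\kappa/(\kappa-1)+o(1)}$ fits. We find the exact asymptotic optimal power along this tradeoff. If $s<d/2$, the $n/\delta$ barrier persists at near-minimal budgets until the sample size reaches $n^{1/2+d/(4s)}$. This exponent is attained for $s\le1$, and for every $s<d/2$ in binary classification with unlabeled data.
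\end{abstract}

\section{Introduction}\label{sec:intro}

A learning algorithm $\cA$ turns $n$ training points in $\cX\times\cY$ into a fitted model $\hf_n:\cX\to\R$. It is \emph{$(\epsilon,\delta)$-stable} if deleting one training point moves the prediction at a new point by more than $\epsilon$ with probability at most $\delta$. Conditions of this kind underlie generalization bounds \citep{be02} and coverage guarantees for the jackknife \citep{bcrt21}. For a complicated algorithm they are rarely provable, so one would like to check them by running the algorithm.

The known results on this task are negative. \citet{kb21} showed that, for real-valued responses, a level-$\alpha$ test that uses $N$ labeled observations and is valid for all algorithms and distributions has power at most
\begin{equation}\label{eq:barrier}
\alpha\,(1-\delta)^{-N/n}.
\end{equation}
Certification thus takes about $1/\delta$ disjoint training sets, and resampling or simulation cannot help. \citet{lb24} introduced a computational budget and allowed arbitrary data spaces. They found that the barrier essentially remains unless the budget pays for an exhaustive search of the space, and they asked which relaxations make the problem solvable.

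The proofs of these bounds place a small atom at a value the test never tries, and make the algorithm misbehave whenever that value appears. This leaves open whether the obstacle lies in the black box or in the unrestricted distribution. The distinction matters, since an analyst may know something about the data while knowing nothing about the algorithm. Suppose that the distribution is smooth. Can an arbitrary algorithm then be certified from little more than one training set, and at what computational cost?

\subsection{Overview of contributions}

We consider densities on $[0,1]^d$ that are bounded below and have H\"older smoothness $s$, allowing categorical coordinates as well. Let $\kappa=N/n$, and let $q$ be the number of size-$n$ fits that the budget allows. For $s>d/2$ and $1<\kappa\ll\log(1/\delta)$, we show that the best achievable power is asymptotically
\begin{equation}\label{eq:power}
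\pi^*=\min\Big\{1,\frac{\alpha}{\Phi(\zeta)}\Big\},\qquad
\zeta=\sqrt{\kappa}\;t(\delta)-\sqrt{\kappa-1}\;t(1/q),
\end{equation}
where $\Phi$ is the standard normal distribution function and $t(u)=\Phi^{-1}(1-u)$. Once $\kappa$ is a large multiple of $\log(1/\delta)$, order $1/\delta$ fits suffice. The dependence of the sample size on $1/\delta$ is then logarithmic instead of linear.

The condition $s>d/2$ cannot be lowered. For $s<d/2$ we prove that \eqref{eq:barrier} returns, as a computational barrier. In binary classification with unlabeled data, we determine the resulting sample size exponent for every $s$ and $d$.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. Section~\ref{sec:proof} proves the power formula. The remaining proofs are in the Appendix.

\section{Background and problem setup}\label{sec:setup}

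An algorithm maps a data set $\cD$ and a seed $\xi\sim\mathrm{Unif}[0,1]$ to a function $\cA(\cD;\xi):\cX\to\R$. As in \citet{lb24}, algorithms are measurable and symmetric in the training points, and are otherwise arbitrary.

\subsection{Algorithmic stability and the testing problem}

\begin{Definition}[Stability]
Let $(X_i,Y_i)$ be i.i.d.\ from $P$. Let $\hf_n$ and $\hf_{n-1}$ be fitted by $\cA$ on the first $n$ and the first $n-1$ points, with the same seed. The triple $(\cA,P,n)$ is $(\epsilon,\delta)$-stable if
\[
\delta^*:=\bbP\big\{|\hf_n(X_{n+1})-\hf_{n-1}(X_{n+1})|>\epsilon\big\}\le\delta .
\]
\end{Definition}

We identify $\cX\times\cY$ with $\cZ=[0,1]^d\times\cF$, where $d\ge1$ and the finite set $\cF$ holds any categorical coordinates. This covers both regression and classification. Densities and unmarked integrals refer to the uniform probability measure on $\cZ$.

Fix $s>0$ and $\Lambda>1$, and let $r=\lceil s\rceil-1$. The norm $\|p\|_{C^s}$ is the largest of the sup norms of the derivatives of orders $0,\dots,r$ and the $(s-r)$-H\"older constants of those of order $r$, over all values in $\cF$. Define
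\begin{equation}\label{eq:class}
\cP_s=\{P:\ P\text{ has a density }p\text{ with }\min p\ge1/\Lambda\text{ and }\|p\|_{C^s}\le\Lambda\}.
\end{equation}

\paragraph{Defining a valid test.}
A test $\hT\in\{0,1\}$ receives $N$ i.i.d.\ labeled points from $P$, and $\hT=1$ certifies stability. We call it \emph{valid} if
\begin{equation}\label{eq:valid}
\bbP\{\hT=1\}\le\alpha\quad\text{for every algorithm $\cA$ and every $P\in\cP_s$ with }\delta^*>\delta .
\end{equation}
We consider two settings.
\begin{itemize}
\item In the \emph{supervised} setting the test has no other data.
\item In the \emph{semi-supervised} setting, $\cX=[0,1]^d$ and $\cY=\cF=\{\pm1\}$, and the test may also draw as many unlabeled points from $P_X$ as it likes.
\end{itemize}
Results hold in both settings unless stated otherwise. We call a fixed $P$ \emph{interior} if both inequalities in \eqref{eq:class} are strict. In the semi-supervised setting we also require of an interior $P$ that $Y$ be a fair coin independent of $X$.

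\subsection{Black-box tests with a budget}

\begin{Definition}[Black-box test; \citealp{lb24}]
A black-box test with budget $B_{\rm train}$ makes a sequence of calls $\cA(\cD^{(j)};\xi^{(j)})$ with $\sum_j|\cD^{(j)}|\le B_{\rm train}$. Each input, and the final answer, may depend on the data, on independent randomness, and on the models fitted so far.
\end{Definition}

All tests below are of this kind. We write $q=B_{\rm train}/n$ and $\kappa=N/n$.

\paragraph{An example.}
A \emph{trial} on $n+1$ points draws a seed, fits $\hf_n$ and $\hf_{n-1}$, and \emph{fails} if they differ by more than $\epsilon$ at the last point. The budget pays for $\lfloor q/2\rfloor$ trials. The Binomial test of \citet{kb21} runs trials on disjoint parts of the data. Our tests run them on synthetic data sets.

\paragraph{Conventions.}
Limits are taken as $n\to\infty$, with $s,d,\cF,\Lambda$, $\alpha\in(0,1)$ and an arbitrary $a>0$ fixed. The quantities $\cA,\epsilon,\delta,N,q$ may vary with $n$, and we always assume
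\[
n^{-a}\le\delta\le1/4 .
\]
A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. The constant $C$ may change from line to line.

\section{Main results on testing stability for smooth distributions}\label{sec:main}

The first theorem identifies the optimal power when data are scarce.

\begin{Theorem}\label{thm:power}
Suppose that $\delta\to0$, $\liminf\kappa>1$, $\kappa=o(\log(1/\delta))$, $q\ge1/\delta$ and $\log q=O(\log n)$. Define $\pi^*$ by \eqref{eq:power}.
\begin{enumerate}[label=(\alph*)]
\item If $s>d/2$, there is a valid test such that, uniformly over all $\cA$ and all $P\in\cP_s$,
\[
\bbP\{\hT=1\}\ge\pi^*-q\delta^*-o(1).
\]
\item For every $s>0$, every valid test, every $\cA$ and every interior $P$,
\[
\bbP\{\hT=1\}\le\pi^*+o(1).
\]
\end{enumerate}
\end{Theorem}

One test is therefore asymptotically optimal at every interior $P$ and every algorithm with $\delta^*=o(1/q)$. With logarithmically many training sets, a constant factor between $\delta^*$ and $\delta$ is enough.

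\begin{Theorem}\label{thm:log}
There is a constant $C$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $s>d/2$, $N\ge Cn\log(1/\delta)$ and $q\ge C/\delta$, some valid test has power at least $1-\alpha$ at every $\cA$ and $P\in\cP_s$ with $\delta^*\le\delta/2$.
\item For every $s>0$ there are $\cA$ and $P\in\cP_s$ with $\delta^*\le\delta/2$ at which every valid test, whatever its budget, has power at most $\alpha+C\sqrt{\kappa/\log(1/\delta)}$.
\end{enumerate}
\end{Theorem}

For $s>d/2$, these results describe three regimes.
\begin{itemize}
\item \emph{A fixed ratio $\kappa>1$.} Let $q=\delta^{-\beta}$. Since $t(u)\sim\sqrt{2\log(1/u)}$, the optimal power tends to $1$ if $\beta>\kappa/(\kappa-1)$, and to $\alpha$ if $\beta<\kappa/(\kappa-1)$. The boundary is $1/\kappa+1/\beta=1$. For example, two training sets and $\delta^{-2+o(1)}$ fits can take the place of $1/\delta$ training sets.
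\item \emph{At most one training set.} A test may ignore data, so Theorem~\ref{thm:power}(b) with $\kappa$ close to $1$ applies. When $N\le n$, no budget $q=\delta^{-O(1)}$ gives nontrivial power.
\item \emph{The smallest budget.} Order $1/\delta$ fits are needed even when $P$ is known, by the proof of the computational bound in \citet[Theorem 1]{lb24}. At this budget, order $n\log(1/\delta)$ observations suffice. They are also necessary, even for a constant algorithm, because $\zeta\to\infty$ when $q=O(1/\delta)$ and $\kappa=o(\log(1/\delta))$.
\end{itemize}

\paragraph{Below the threshold.}
For rougher densities the bound \eqref{eq:barrier} reappears. Put
\[
\nu_*=\frac12+\frac{d}{4s},
\]
which exceeds $1$ exactly when $s<d/2$.

\begin{Theorem}\label{thm:rough}
Let $s<d/2$ and $1\le\nu<\nu_*$. There is $\omega>0$ such that, if $N\le n^\nu$ and $q\le n^\omega/\delta$, then for every valid test, every $\cA$ and every interior $P$,
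\[
\bbP\{\hT=1\}\le\alpha(1-\delta)^{-N/n}+o(1).
\]
\end{Theorem}

To see the contrast, take $N=2n$, $\delta=1/\log n$, $q=\log^3n$ and an algorithm with $\delta^*=0$. The optimal power tends to $1$ if $s>d/2$, and to $\alpha$ if $s<d/2$.

\paragraph{A matching bound.}
Beyond $n^{\nu_*}$ observations, a different test breaks the barrier.

\begin{Theorem}\label{thm:pairs}
Let $s\le d/2$. Suppose that $s\le1$ or that the setting is semi-supervised. Fix $\nu>\nu_*$ and $\beta>1$, and let $\delta\to0$, $N\ge n^\nu$ and $q=\delta^{-\beta}$. Then some valid test has power at least $1-q\delta^*-o(1)$, uniformly over all $\cA$ and all $P\in\cP_s$.
\end{Theorem}

\begin{Corollary}\label{cor:phase}
Suppose that the setting is semi-supervised or that $s\notin(1,d/2]$. Let $\delta=n^{-a}$, $N=\lfloor n^\nu\rfloor$, $q=\delta^{-\beta}$, and
\[
\nu_0=\min\big\{1+a,\ \max\{1,\nu_*\}\big\}.
\]
If $\nu>\nu_0$, then for every $\beta>1$ some valid test has power tending to $1$ whenever $\delta^*=0$. If $\nu<\nu_0$, then for some $\beta>1$ every valid test has power at most $\alpha+o(1)$ at every interior $P$.
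\end{Corollary}

\begin{proof}
For the first claim, use the Binomial test if $\nu>1+a$, and Theorem~\ref{thm:power}(a) or Theorem~\ref{thm:pairs} otherwise. For the second, use Theorem~\ref{thm:rough} if $s<d/2$. If $s\ge d/2$ then $N\le n$, and Theorem~\ref{thm:power}(b) applies.
\end{proof}

\paragraph{An unlimited budget?}
Theorems~\ref{thm:power}(b) and~\ref{thm:rough} are limits on computation. Since $p\le\Lambda$, one may ignore the data, run $\lceil\Lambda^{n+1}\log(1/\alpha)/\delta\rceil$ trials on uniform points, and certify if none fails. This test is valid and has power one when $\delta^*=0$. It is the analogue of exhaustive search, and our results measure how much data is needed to avoid it.

\paragraph{Comparison with existing work.}
The closest results are those of \citet{kb21} and \citet{lb24}. Their tests satisfy a stronger validity requirement than \eqref{eq:valid}, so all our impossibility results apply to them. This gives new information in their model as well. With binary labels and unlimited unlabeled data, the sample size bounds of \citet{lb24} are vacuous. Theorem~\ref{thm:rough}, with $s$ small, shows that order $n/\delta$ labels are still needed unless $q$ exceeds $1/\delta$ by a power of $n$.

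\citet{kb21} mention simulating from a density estimate as a possible test. The total variation argument for that method needs estimation error $o(n^{-1/2})$, which takes $N\gg n^{1+d/(2s)}$ at the minimax rate. Our tests need an estimate with error only slightly below $n^{-1/4}$, and $n^{\nu_*}$ is the sample size at which that accuracy becomes available.

The threshold $d/2$ is familiar from asymptotic equivalence with Gaussian white noise \citep{n96,bz98,r08,rs16}. Our Lemma~\ref{lem:code} belongs to that tradition and borrows its use of a pilot estimate and Poissonization. We prove it directly because we need relative accuracy for small probabilities, and can afford to waste a vanishing fraction of the sample. Adding calibrated Gaussian noise is also the device behind data fission \citep{ldwr21}. Sample amplification \citep{agsv20,aghsv22} seeks one synthetic data set that passes every check made by a verifier who knows $P$. We need many synthetic data sets that together hit every event of probability $\delta$, and our lower bounds use a similar verifier.

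\section{Discussion}\label{sec:disc}

The $n/\delta$ barrier is not caused by black-box access alone. Under enough smoothness, computation can replace data at the exact rate \eqref{eq:power}. Our tests use only that $\delta^*$ is the mean of a $[0,1]$-valued function of $n+1$ observations and a seed. The positive results therefore apply equally to hypothesis stability with a bounded loss, and to the expected misclassification rate of an algorithm.

The results have limits. They are asymptotic, and the logarithmic factors in our construction are too large for practical use. The tests need $s$ and $\Lambda$, and a density bounded away from zero. We also leave two questions open. For $1<s\le d/2$ without unlabeled data, we do not know whether the exponent $\nu_*$ is attained. For fixed $\kappa$, we do not determine the optimal power when $\delta^*$ lies between $1/q$ and $\delta$.

\section{Proof of Theorem \ref{thm:power}}\label{sec:proof}

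Throughout the proofs, $K=\lceil\log n\rceil$ and $\bPhi=1-\Phi$. A grid with $m$ divisions per axis splits $\cZ$ into $k=|\cF|m^d$ \emph{cells}, and $p_c=kP(c)$ is the average of $p$ over cell $c$. We use the standard bounds
\begin{equation}\label{eq:tails}
\bPhi(t+x)\le e^{-tx}\,\bPhi(t),\qquad \bPhi(t-x)\le e^{(t+1)x}\,\bPhi(t)\qquad(t,x\ge0).
\end{equation}
They imply that $t(Cu)=t(u)+O(1/t(u))$ as $u\to0$.

In this section write $t=t(\delta)$ and $t_q=t(1/q)$. The hypotheses give $t\le t_q=O(\sqrt K)$ and $t/\sqrt\kappa\to\infty$. By passing to subsequences, we may assume that $\zeta\to\zeta_\infty\in[-\infty,\infty]$.

\subsection{Achievability: reusing the data through Gaussian noise}\label{sec:achieve}

The test converts the data into a Gaussian vector, adds fresh noise, and converts the result back into a data set. The first lemma supplies the conversions and is proved in Appendix~\ref{app:code}.

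\begin{Lemma}\label{lem:code}
Let $s>d/2$ and $n\le N\le nK^2$. There are a number $\kappa'=(1-O(1/K))\kappa$, a randomized \emph{encoder} that maps the labeled data to a pair $(\tp,V)$ with $V\in\R^k$, and a randomized \emph{decoder} that maps a pair $(\tp,v)$ to $n+1$ points, with the following properties. Uniformly over $P\in\cP_s$, and conditionally on any $\tp$ outside an event of probability $o(1)$, there is $\theta\in\R^k$ such that:
\begin{enumerate}[label=(\roman*)]
\item the law of $V$ is within total variation distance $o(1)$ of $\cN(\theta,I/\kappa')$;
\item if $v\sim\cN(\theta,I)$, the decoded data set $S$ satisfies $\E F(S)=(1+o(1))\int F\,dP^{n+1}$, up to a negligible additive error, uniformly over $F:\cZ^{n+1}\to[0,1]$.
\end{enumerate}
\end{Lemma}

The second lemma limits how unlucky the shared vector $V$ can be. It combines the Lipschitz property of Gaussian smoothing \citep{bl96} with isoperimetry, and is related to the noise stability theorem of \citet{b85}.

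\begin{Lemma}\label{lem:gauss}
Let $h:\R^k\to[0,1]$, $\kappa'>1$ and $V\sim\cN(\theta,I/\kappa')$. Let $U(v)$ be the mean of $h$ under $\cN(v,(1-1/\kappa')I)$, and put $U=U(V)$. If $0<u\le1/2$ and $\bbP\{U\le u\}\ge\Phi(x)$, then, with $G\sim\cN(0,1)$,
\begin{align}
\E U&\le u+\bPhi\Big(\frac{\sqrt{\kappa'-1}\;t(u)+x}{\sqrt{\kappa'}}\Big),\label{eq:g1}\\
\E U&\le u\;\E\exp\Big(\frac{(t(u)+1)(G-x)_+}{\sqrt{\kappa'-1}}\Big).\label{eq:g2}
\end{align}
\end{Lemma}

\begin{proof}
Let $D$ be the Euclidean distance from $V$ to $\{v:U(v)\le u\}$. The Neyman--Pearson lemma for two shifted Gaussians gives $U\le\bPhi\big(t(u)-D/\sqrt{1-1/\kappa'}\big)$. The Gaussian isoperimetric inequality \citep{b75} states that the $y$-neighborhood of a set of standard Gaussian measure at least $\Phi(x)$ has measure at least $\Phi(x+y)$. So $\sqrt{\kappa'}D$ is stochastically dominated by $(G-x)_+$, and
\[
\E U\le\E\,\bPhi\Big(t(u)-\frac{(G-x)_+}{\sqrt{\kappa'-1}}\Big).
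\]
The integrand is at most $u+\bPhi\big(t(u)-(G-x)/\sqrt{\kappa'-1}\big)$, whose mean is the right side of \eqref{eq:g1}. The second bound in \eqref{eq:tails} gives \eqref{eq:g2}.
\end{proof}

\paragraph{The test.}
Encode the data once. For $j=1,\dots,J=\lfloor q/2\rfloor$, decode $V+\sqrt{1-1/\kappa'}\,G_j$, where the $G_j\sim\cN(0,I)$ are independent, and run a trial on the result. Let $\varpi$ be the supremum of the probability that no trial fails, over all $\cA$ and $P\in\cP_s$ with $\delta^*>\delta$. If no trial fails, certify with probability $\min\{1,\alpha/\varpi\}$. Otherwise do not certify. This test is valid by construction.

Condition on a good $\tp$. By Lemma~\ref{lem:code}(i), treating $V$ as exactly Gaussian changes any probability by $o(1)$. Let $h(v)$ be the probability that a trial decoded from $v$ fails. Given $V$, the trials fail independently with the probability $U$ of Lemma~\ref{lem:gauss}. By Lemma~\ref{lem:code}(ii),
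\begin{equation}\label{eq:EU}
\E U=(1+o(1))\delta^*\quad\text{up to a negligible error.}
\end{equation}
Hence no trial fails with probability at least $1-q\delta^*-o(1)$. It remains to prove that $\limsup\varpi\le\Phi(\zeta_\infty)$, and we may assume $\zeta_\infty<\infty$.

Let $\delta^*>\delta$. Fix real numbers $x>\zeta_\infty$ and $A>1$, put $u=A/q$, and suppose that $\bbP\{U\le u\}\ge\Phi(x)$. We show that both terms in \eqref{eq:g1} are $o(\delta)$. Since $\zeta$ is bounded above,
\[
t_q\ge\frac{\sqrt\kappa\,t-C}{\sqrt{\kappa-1}}\ge t+\frac{t}{3\kappa}
\]
for large $n$. By \eqref{eq:tails}, $u\le A\delta e^{-t^2/(3\kappa)}=o(\delta)$. Next, $t(u)=t_q+O(1/t)$ and $\kappa'/\kappa=1-O(1/K)$, so
\[
\frac{\sqrt{\kappa'-1}\;t(u)+x}{\sqrt{\kappa'}}=t+\frac{x-\zeta+o(1)}{\sqrt\kappa}.
\]
Because $t/\sqrt\kappa\to\infty$, the second term is also $o(\delta)$ by \eqref{eq:tails}. This contradicts \eqref{eq:EU}.

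So $\bbP\{U\le u\}<\Phi(x)$ for large $n$, uniformly over the null. It follows that $\E(1-U)^J\le\Phi(x)+e^{-A/3}$. Letting $A\to\infty$ and $x\downarrow\zeta_\infty$ proves part (a).

\subsection{A general bound: hiding the unstable data sets}\label{sec:hide}

For a permutation-invariant set $H\subseteq\cZ^n$, let $\cA_H$ agree with $\cA$ except on data sets $\cD\in H$. There it returns $1+\epsilon+\max_{\cD'}\cA(\cD';\xi)$, the pointwise maximum being over all orderings $\cD'$ of all $(n-1)$-point subsamples of $\cD$. This modification is due to \citet{lb24}. Under any distribution $Q$, its instability probability is at least $Q^n(H)$.

We hide $H$ with a random sign perturbation of an interior $P$, as in nonparametric testing \citep{is03}. Given a grid and $\eta\in(0,1/2)$, we choose smooth functions $\psi_c$, supported in cell $c$, such that
\[
|\psi_c|\le1,\qquad\int\psi_c\,dP=0,\qquad\pi_c:=\int\psi_c^2\,dP\ge(1-\eta)P(c),
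\]
and such that derivatives of order $j\le\lceil s\rceil$ are bounded by $C(m/\eta)^j$.

To construct them, take a cutoff $\chi_c$ that rises from $0$ to $1$ within distance $\eta/(Cm)$ of the boundary of $c$. Multiply it by $\sgn(z_1-b)$, smoothed at the same scale, and choose $b$ by the intermediate value theorem to make the mean zero. In the semi-supervised setting, we instead merge the two cells over each subcube and take $\psi_c(x,y)=y\chi_c(x)$.

For $\sigma$ uniform on $\{\pm1\}^k$, let $P_\sigma$ have density $p\,(1+\lambda\sum_c\sigma_c\psi_c)$. Let the labeled data be $W\sim P_\sigma^N$. Given $W$, the signs are independent, with means
\begin{equation}\label{eq:post}
b_c=\tanh\Big(\sum_{i=1}^N\artanh\big(\lambda\psi_c(W_i)\big)\Big).
\end{equation}
In the semi-supervised setting the $X$-marginal of $P_\sigma$ is $P_X$, so unlabeled data count as independent randomness.

\begin{Lemma}\label{lem:hide}
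Suppose that $\lambda(m/\eta)^s\to0$ and $N^2\lambda^4/k\to0$. Let $R$ be independent of $(\sigma,W)$, let $H=H(\sigma,R)\subseteq\cZ^n$ be permutation invariant, and let $\varpi\in[0,1]$. Assume that:
\begin{enumerate}[label=(\roman*)]
\item $P_\sigma^n(H)>\delta$ with probability $1-o(1)$;
\item for every $W$ outside a set of $P^N$-probability $o(1)$, and every list of at most $q$ data sets of size $n$, the conditional probability given $W$ that none lies in $H$ is at least $\varpi-o(1)$, uniformly.
\end{enumerate}
Then every valid test, run on any $\cA$ with data from $P$, satisfies $\varpi\,\bbP\{\hT=1\}\le\alpha+o(1)$.
\end{Lemma}

\begin{proof}
The perturbation has $C^s$ norm $O(\lambda(m/\eta)^s)$, so all $P_\sigma$ lie in $\cP_s$ for large $n$. Run the test on $\cA$ with data $W$. Let $\mathcal E$ be the event that no training set it uses lies in $H$. On $\mathcal E$, the run on $\cA_H$ is identical. Validity and (i) therefore give $\bbP\{\hT=1,\mathcal E\}\le\alpha+o(1)$.

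The run on $\cA$ is determined by $W$ and the test's randomness, and it uses at most $q$ training sets of size $n$. Conditioning on these variables and using (ii) gives $\bbP\{\hT=1,\mathcal E\}\ge\varpi\,\bbP\{\hT=1\}-o(1)$. Here we may exchange the law of $W$ with $P^N$, because with an independent copy $\sigma'$,
\[
1+\chi^2\big(\E_\sigma P_\sigma^N\,\big\|\,P^N\big)=\E\Big(1+\lambda^2\sum_c\sigma_c\sigma_c'\pi_c\Big)^N\le\exp(CN^2\lambda^4/k)\to1.\qedhere
\]
\end{proof}

\subsection{Computational limit: the matching bound on power}\label{sec:converse}

We choose $H$ so that a query can enter it only by being strongly correlated with the real data. Such a query has too little freedom left to find a hidden half-space.

We use two known inequalities. Both concern i.i.d.\ centered summands $\xi_1,\dots,\xi_n$ with $|\xi_i|\le b$, whose law may depend on $n$.
\begin{itemize}
\item \citep{f43} For scalars of variance one, $\bbP\{\sum_i\xi_i\ge x\sqrt n\}=(1+o(1))\bPhi(x)$ whenever $x\ge0$ and $b(1+x)^3=o(\sqrt n)$.
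\item \citep{b02} For vectors, let $Z=|\sum_i\xi_i|$ and $w=n\sup_{|e|=1}\E\langle e,\xi_1\rangle^2$. Then, with probability at least $1-e^{-x}$, $Z\le\E Z+\sqrt{2x(w+2b\E Z)}+bx/3$.
\end{itemize}

Part (b) is trivial if $\zeta_\infty=-\infty$. Otherwise fix a real $x<\zeta_\infty$. It suffices to verify Lemma~\ref{lem:hide} with $\varpi=\Phi(x)$. Take
\[
\eta=K^{-3},\qquad\lambda=K^4/\sqrt n,\qquad k\asymp K^{24},\qquad R\sim\cN(0,I_k).
\]
The first two hypotheses of the lemma hold because $\kappa=O(K)$. For a data set $S$, let $v(S)\in\R^k$ have coordinates $\sum_{z\in S}\psi_c(z)$. Define $H$ by three conditions:
\[
\text{(H1)}\ |v(S)|\le(1+\eta)\sqrt n,\qquad
\text{(H2)}\ \langle\sigma,v(S)\rangle\ge(1-2\eta)n\lambda,\qquad
\text{(H3)}\ \langle R,v(S)\rangle\ge t(2\delta)\sqrt n .
\]

\paragraph{Condition (i).}
Let $S\sim P_\sigma^n$ and $v=v(S)$. We have $|\E v|\le Cn\lambda/\sqrt k=o(\eta\sqrt n)$ and $\E|v-\E v|\le\sqrt n$. Bousquet's inequality, with $w\le Cn/k$, $b=2$ and exponent $K^2$, shows that (H1) fails with negligible probability. The left side of (H2) is a sum of $n$ i.i.d.\ terms in $[-1,1]$, each of mean at least $(1-\eta)\lambda$. By Hoeffding's inequality, (H2) fails with probability at most $e^{-K^2/2}$.

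Given $(\sigma,R)$, the summands in (H3) are bounded by $\max_c|R_c|$. They have mean $\lambda\sum_cR_c\sigma_c\pi_c$ and second moment $(1+O(\eta))\sum_cR_c^2P(c)$. With probability $1-o(1)$,
\[
\max_c|R_c|\le K,\qquad\Big|\sum_cR_c\sigma_c\pi_c\Big|\le K^{-11},\qquad\Big|\sum_cR_c^2P(c)-1\Big|\le K^{-11},
\]
since both sums have variance $O(1/k)$. The standardized threshold in (H3) is then $t(2\delta)+O(K^{-2})$. By Feller's theorem (H3) has probability $(2+o(1))\delta$, which proves (i).

\paragraph{Condition (ii).}
Under $P^N$, Bousquet's inequality gives $|v(W)|\le(1+\eta)\sqrt N$ with probability $1-o(1)$. Fix such a $W$. By \eqref{eq:post}, the vector $b=(b_c)$ satisfies
\[
|b|\le\lambda|v(W)|+N\lambda^3\le(1+2\eta)\lambda\sqrt N .
\]
Put $e=b/|b|$, or any unit vector if $b=0$. The event $\{\langle R,e\rangle\le x\}$ has probability $\Phi(x)$. It suffices to show that, for each fixed $S$, this event and $S\in H$ occur together with probability $o(1/q)$. We may assume (H1), and we write $v=v(S)$.

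Suppose first that $\langle b,v\rangle<(1-3\eta)n\lambda$. Hoeffding's inequality for the posterior signs shows that (H2) has probability at most $e^{-K^2/3}=o(1/q)$.

Otherwise the cosine $y=\langle e,v\rangle/|v|$ is at least $\rho=(1-6\eta)/\sqrt\kappa$. Conditions (H1) and (H3) force $\langle R,v\rangle/|v|\ge t'$, where $t'=t(2\delta)/(1+\eta)$. Splitting $v$ along $e$ and its orthogonal complement bounds the joint probability by
\[
\bPhi\Big(\frac{t'-yx}{\sqrt{1-y^2}}\Big),
\]
read as zero if $y=1$. The derivative of the argument in $y$ has the sign of $yt'-x$. This is positive for $y\ge\rho$, because $\rho t'\to\infty$. Since $t'=t+O(1/t)$, the argument is at least
\[
\frac{t'-\rho x}{\sqrt{1-\rho^2}}=\frac{\sqrt\kappa\,t-x+o(1)}{\sqrt{\kappa-1}}=t_q+\frac{\zeta-x+o(1)}{\sqrt{\kappa-1}} .
\]
By \eqref{eq:tails} and $t_q/\sqrt\kappa\to\infty$, the probability is $o(1/q)$. This proves (ii), and letting $x\uparrow\zeta_\infty$ proves part (b).\qed

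\appendix

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Both conversions use stopping times, in the manner of the Skorokhod embedding and of Bernoulli factories \citep{ko94}. They are exact to first order in the error of a pilot estimate. The auxiliary Lemmas~\ref{lem:weights}--\ref{lem:product} are in Appendix~\ref{app:aux}. The notation $\widetilde O$ hides powers of $K$.

\paragraph{The pilot.}
Let $\eta=1/K$, and take a grid with $n/k\asymp K^{20}$. Since $s>d/2$, we can choose $c_0>0$ with $1/4+c_0<s/(2s+d)<s/(2d)$. Put $\gamma=n^{-1/4-c_0}$. The weights of Lemma~\ref{lem:weights}, with $L=K$, satisfy
\begin{equation}\label{eq:interp}
\sum_cw_cp_c=p+O(\gamma^2).
\end{equation}
Compute the estimate $\tp$ of Lemma~\ref{lem:pilot} from $\lfloor\eta N\rfloor$ points. Let $\tp_c$ be its cell averages, and put $g_c=p_c/\tp_c-1$. With probability $1-o(1)$ we have $\max_c|g_c|\le\gamma$, and we condition on such a pilot. With a constant $C_1$ fixed below, define
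\[
n_c=(1+C_1\eta)\frac{n\tp_c}{k},\qquad\kappa'=\frac{1-9\eta}{1+C_1\eta}\,\kappa,\qquad\theta_c=\sqrt{n_c}\,g_c .
\]
We analyze each conversion with infinitely long inputs. We then show that, with high probability, it reads only the available part. If it runs out, it returns an arbitrary value.

\paragraph{The encoder.}
Give the remaining observations the arrival times of a unit-rate Poisson process, and multiply time in cell $c$ by $\tp_c/k$. The arrivals in the cells form independent Poisson processes of rates $1+g_c$. Except with negligible probability, process $c$ is available up to time $(1-2\eta)N\tp_c/k$.

The following step turns a stretch of a process of rate $1+g$, with $|g|\le\gamma$, into one nearly Gaussian number. Draw $G\sim\cN(0,1)$ and set $r=1+K\min\{|G|,K\}$. Let $M_t$ be the number of arrivals by time $t$, minus $t$, and stop at
\[
\tau=\min\big\{\inf\{t:|M_t|\ge r\},\ (r+1)^4\big\}.
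\]
Then $|M_\tau|\le r+1$. Write $\tau_g$ for the mean of $\tau$ given $r$. Optional stopping at $g=0$ gives $\tau_0=\E M_\tau^2\le(r+1)^2$. Markov's inequality then gives $\tau_0\ge r^2(1-(r+1)^{-2})\ge r^2-1$. So we may draw a sign $\varsigma$ with conditional mean $(r-1)M_\tau/\tau_0\in[-1,1]$. The step outputs $\varsigma|G|$.

At rate $1+g$, Wald's identity gives $\E[M_\tau\mid r]=g\tau_g$. The processes of rates $1$ and $1+g$ can be coupled to agree on $[0,(r+1)^4]$ except with probability $|g|(r+1)^4$. Hence $|\tau_g-\tau_0|\le|g|(r+1)^8$, and
\[
\E[\varsigma\mid G]=(r-1)g+\widetilde O(\gamma^2).
\]
Relative to $\cN(0,1)$, the output therefore has density $1+Kg\sgn(x)\min\{|x|,K\}+\widetilde O(\gamma^2)$, which is at least $1/2$. The relative density of $\cN(Kg,1)$ is $\exp(Kgx-K^2g^2/2)$. The two differ by $\widetilde O(\gamma^2)$ in $L^2(\cN(0,1))$, since the effect of truncation at $K$ is negligible. The squared Hellinger distance between the laws is thus $\widetilde O(\gamma^4)$.

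Repeat the step $J_c=\lceil\kappa'n_c/K^2\rceil$ times on successive stretches of process $c$. The outputs are independent by the strong Markov property. Their joint law is within squared Hellinger distance $\widetilde O(N\gamma^4)=o(1)$ of the corresponding Gaussian product.

We check the time used. Each step takes time at most $CK^8$, with mean at most $\E(K|G|+2)^2+o(1)\le(1+5\eta)K^2$. The mean total time in cell $c$ is therefore at most $(1-3\eta)N\tp_c/k$. The remaining margin is $\eta N\tp_c/k\ge J_cK/2$, and $J_c\ge K^{18}/C$. By Hoeffding's inequality the margin is exceeded with probability at most $e^{-K^4/C}$, which is negligible even after a union bound.

Finally, average the outputs in cell $c$ and divide by $K$. Under the Gaussian product, the result has law $\cN(g_c,1/(J_cK^2))$. Add independent Gaussian noise to raise the variance to $1/(\kappa'n_c)$, and multiply by $\sqrt{n_c}$ to obtain $V_c$. This proves (i).

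\paragraph{The decoder.}
Given $v$, draw for each $c$ a Brownian bridge from $0$ to $\sqrt{n_c}\,v_c$ on $[0,n_c]$. If $v\sim\cN(\theta,I)$, these paths are independent Brownian motions with drifts $g_c$. Define the known functions
\[
f=\sum_cw_c\tp_c,\qquad f_+=\sum_c|w_c|\tp_c,\qquad y=f_+/f .
\]
We have $f=p+O(\gamma)$ and $1\le y\le1+C\eta$. A \emph{proposal} consists of three steps.
\begin{enumerate}
\item Draw $z$ with density proportional to $f$.
\item Choose a cell $c$ with probability $|w_c(z)|\tp_c/f_+(z)$.
\item Follow the unread part of path $c$, multiplied by $\sgn w_c(z)$, until its increment leaves $(-\eta y(z),y(z))$. Accept $z$ if it leaves at the top.
\end{enumerate}
Make $n_0=\lceil(1+3\eta)n/\eta\rceil$ proposals and return the first $n+1$ accepted points. With infinite paths, the proposals are i.i.d.\ by the strong Markov property.

A Brownian motion with drift $g=O(\gamma)$ leaves $(-\eta y,y)$ at the top with probability
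\[
\frac{1-e^{-2g\eta y}}{1-e^{-2g(1+\eta)y}}=\frac{\eta}{1+\eta}\big(1+gy+O(g^2)\big).
\]
By Wald's identity its mean exit time is $\eta y^2(1+O(\gamma))$. Averaging over $c$ and using \eqref{eq:interp}, the point $z$ is accepted with probability
\[
\frac{\eta}{1+\eta}\Big(1+\frac{\sum_cw_c(z)(p_c-\tp_c)}{f(z)}+O(\gamma^2)\Big)=\frac{\eta}{1+\eta}\,\frac{p(z)}{f(z)}\big(1+O(\gamma^2)\big).
\]
The accepted points are therefore i.i.d.\ with density $p(1+O(\gamma^2))$. Their expected number is at least $(1+\eta)n$, so fewer than $n+1$ occur with negligible probability.

Since $\int|w_c|\le(1+C\eta)/k$, the mean total time read from path $c$ is at most $(1+C\eta)n\tp_c/k$. This constant does not depend on $C_1$, so we can choose $C_1$ to leave a margin of $\eta n\tp_c/k$. Exit times have uniformly exponential tails, and a proposal reads path $c$ with probability $O(1/k)$. Bernstein's inequality, with variance parameter $O(n_0/k)$, bounds the probability of exceeding the margin by $\exp(-\eta^3n/(Ck))$. This is negligible, and Lemma~\ref{lem:product} now gives (ii).\qed

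\section{Proof of Theorem \ref{thm:log}}

\paragraph{Part (a).}
Use $N=\lceil Cn\log(1/\delta)\rceil$ observations, and run $J=\lfloor C/(2\delta)\rfloor$ trials as in Section~\ref{sec:achieve}. Certify if the fraction of failures is at most $3\delta/4$. As before we may treat $V$ as Gaussian, and \eqref{eq:EU} holds.

Let $\tau=\alpha/20$. We claim that, for $C$ large and any $h$ with $\E U\ge\delta/2$,
\begin{equation}\label{eq:lowertail}
\bbP\big\{U\le(1-\tau)\min\{\E U,\delta\}\big\}\le\tau .
\end{equation}
Otherwise apply \eqref{eq:g2} with $u=(1-\tau)\min\{\E U,\delta\}\ge\delta/4$ and $x=\Phi^{-1}(\tau)$. Since $(t(u)+1)/\sqrt{\kappa'-1}=O(C^{-1/2})$, we get $\E U<u/(1-\tau)$ for $C$ large, a contradiction.

If $\delta^*>\delta$, then \eqref{eq:lowertail} gives $U\ge0.8\delta$ with probability at least $1-\tau$. If $\delta^*\le\delta/2$, mix $h$ with the constant $1$ to obtain $U'\ge U$ with $\E U'=0.6\delta$. By \eqref{eq:lowertail},
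\[
\E(U'-0.6\delta)_+=\E(0.6\delta-U')_+\le1.2\,\tau\delta .
\]
So $U\le0.7\delta$ with probability at least $1-12\tau$. Given $U$, the number of failures is $\mathrm{Binomial}(J,U)$. For $C$ large, a Chernoff bound makes the additional error at most $\tau$ in either case.

\paragraph{Part (b).}
Let $\psi(z)=\sqrt2\cos(\pi z_1)$, or $\psi(x,y)=y$ in the semi-supervised setting. Let $P_\theta$ have density $1+\theta\psi$, under which $\psi$ has mean $\theta$ and variance $1-\theta^2$. Modify the zero algorithm, as in Section~\ref{sec:hide}, on
\[
H=\Big\{S:\sum_{z\in S}\psi(z)\ge t(\delta/3)\sqrt n\Big\}.
\]
Its instability probability under $P_\theta$ is $P_\theta^n(H)$. Take $\theta=(t(\delta/3)-t(3\delta/2))/\sqrt n$. By \eqref{eq:tails}, $\theta^2\le C/(n\log(1/\delta))$, so $P_\theta\in\cP_s$ for large $n$.

Feller's theorem gives $P_0^n(H)\sim\delta/3$ and $P_\theta^n(H)\sim3\delta/2$. By validity at $P_\theta$ and Pinsker's inequality, the power at $P_0$ is at most $\alpha+\sqrt{N\theta^2/2}$.\qed

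\section{Proof of Theorem \ref{thm:rough}}

We now use a grid so fine that most cells contain no data. The set $H$ will force a query to put almost all its points in cells that do contain data. Apply Lemma~\ref{lem:hide} with
\[
\eta=n^{-2\omega},\qquad\lambda=n^{-1/2+3\omega},\qquad k\asymp n^{2\nu-1+3\omega},\qquad\varpi=(1-\delta)^{N/n}.
\]
We may assume $\varpi\ge\alpha$, since otherwise there is nothing to prove. The condition $\nu<\nu_*$ says that $(2\nu-1)s/d<1/2$. So for small $\omega$ the first two hypotheses of the lemma hold, and also
\[
\lambda=o(\eta),\qquad\eta^2n\lambda^2=n^{2\omega},\qquad n/k=o(\eta),\qquad N/k\to0,\qquad N^2/k=o(\eta n).
\]

Choose a measurable map $\iota:\cZ\to\R/\mathbb Z$ that sends $P$ to the uniform law and sends the cells into disjoint arcs of lengths $P(c)$. The conditional distribution function of $z_1$ in each cell provides such a map. Let $R$ be a uniformly placed arc of length
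\[
r=\frac{1+\eta}{n}\log\frac1{1-\delta}.
\]
For a data set $S$, let $\Sigma(S)$ be the sum of $\sigma_c\psi_c(z)$ over those $z\in S$ that are alone in their cell $c$. Define
\[
H=\big\{S:\ \Sigma(S)\ge(1-3\eta)n\lambda,\ \text{ and }\iota(z)\in R\text{ for some }z\in S\big\}.
\]

\paragraph{Condition (i).}
Since $P_\sigma(c)=P(c)$, under $P_\sigma^n$ we have
\[
\E\Sigma=n\lambda\sum_c\pi_c(1-P(c))^{n-1}\ge(1-2\eta)n\lambda .
\]
Changing one point changes $\Sigma$ by at most $4$. By McDiarmid's inequality, the first requirement of $H$ fails with negligible probability. The second holds with probability at least
\[
1-e^{-(1-\lambda)nr}\ge1-(1-\delta)^{1+\eta/2}\ge\delta+\eta\delta/4 .
\]
This proves (i).

\paragraph{Condition (ii).}
Let $A_c$ be the number of points of $W$ in cell $c$, and call $c$ \emph{occupied} if $A_c>0$. Under $P^N$, two facts hold with probability $1-o(1)$.

First, $\sum_c(A_c-1)_+\le\eta n$. Indeed, the expected number of pairs that share a cell is $O(N^2/k)=o(\eta n)$.

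Second, given $W$, the arc $R$ avoids the arcs of all occupied cells with probability at least $\varpi-o(1)$. To see this, consider the conditional probability that $R$ contains no $\iota(W_i)$. Its mean is $(1-r)^N=\varpi-o(1)$. Its variance is at most $Nr^2$ by the Efron--Stein inequality, and $Nr^2\to0$ because $\varpi\ge\alpha$ gives $Nr=O(1)$. If $R$ contains no $\iota(W_i)$ but meets an occupied arc, then an endpoint of $R$ lies in an occupied arc. That has probability $O(N/k)=o(1)$.

Fix such a $W$ and a data set $S$, and let $j$ be the number of points of $S$ in unoccupied cells. By \eqref{eq:post} and the subadditivity of $\tanh$, $|b_c|\le\lambda A_c$. Hence
\[
\E[\Sigma(S)\mid W]\le\lambda(n-j+\eta n).
\]
If $j\ge5\eta n$, Hoeffding's inequality shows that $S\in H$ with probability at most $\exp(-n^{2\omega}/2)$. If $j<5\eta n$ and $R$ avoids the occupied arcs, then $S\in H$ requires one of these $j$ points to map into $R$. This has probability at most $5\eta nr=O(\eta\delta)$. Both bounds are $o(1/q)$, which proves (ii).\qed

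\section{Proof of Theorem \ref{thm:pairs}}

A pair of observations in one cell carries twice the first-order signal of a single observation. Half of a synthetic data set can therefore be built from pairs, leaving the other half free to be drawn afresh. Nearby pairs play a related role in the higher-order estimators of \citet{rltv08}.

\paragraph{Decomposing the density.}
Use $N=\lceil n^\nu\rceil$ observations, and note that $\nu>1$. Choose $\omega>0$ with $2\omega<\nu-1$ and $(2\nu-1-\omega)s/d>1/2$, and take $k\asymp n^{2\nu-1-\omega}$. Then $N/k=O(n^{-\omega})$.

We have $\nu s/(2s+d)>1/4$. So for $\gamma=n^{-1/4-c_0}$ with $c_0$ small, the pilot computed from half of the data satisfies $\Delta_c:=p_c-\tp_c=O(\gamma)$ for all $c$, with probability $1-o(1)$. We condition on this event. For $c_0$ small, \eqref{eq:interp} also holds for the weights with $L=K$.

We need nonnegative weights $w_c'=\one_c+O(1/K)$, with the support properties of Lemma~\ref{lem:weights}, such that
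\begin{equation}\label{eq:positive}
\sum_cw_c'\Delta_c=\sum_cw_c\Delta_c+O(\gamma^2).
\end{equation}
If $s\le1$, take $w_c'=w_c=\one_c$. In the semi-supervised setting, let $c^*$ be the cell with the same subcube as $c$ and the opposite label. Polynomially many unlabeled points estimate all the sums $p_c+p_{c^*}$ to within $\gamma^2$, with probability $1-o(1)$. Rescale each pair $\tp_c,\tp_{c^*}$ to match these estimates. This preserves $\Delta_c=O(\gamma)$ and gives $\Delta_{c^*}=-\Delta_c+O(\gamma^2)$. Then $w_c'=(w_c)_++(-w_{c^*})_+$ satisfies \eqref{eq:positive}.

Since $\Delta_c=\frac12(p_c^2/\tp_c-\tp_c)+O(\gamma^2)$, we obtain
\[
p=f_0+f_1+O(\gamma^2),\qquad f_0=\sum_c\big(w_c-\tfrac12w_c'\big)\tp_c,\qquad f_1=\frac12\sum_cw_c'\,\frac{p_c^2}{\tp_c}.
\]
Both $f_0$ and $f_1$ equal $p/2+O(1/K)$, and $f_0$ is known. Let $\rho=\int f_0$, and let $Q_i$ have density proportional to $f_i$. Then $P'=\rho Q_0+(1-\rho)Q_1$ has density $p(1+O(\gamma^2))$, and $\rho Q_0\ge P'/4$.

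\paragraph{Sampling from $Q_1$.}
Take a $\mathrm{Poisson}(N/4)$ number of unused observations, which are available with probability $1-o(1)$. The cell counts $A_c$ are independent Poisson variables with means $\mu_c=Np_c/(4k)=O(n^{-\omega})$.

We convert a count $A\sim\mathrm{Poisson}(\mu)$ into a $\mathrm{Poisson}(\vartheta\mu^2)$ count, for a known $\vartheta=O(K^{-3})$. With $(A)_i$ the falling factorial, define
\[
\Pi(l\mid A)=\sum_{j\ge0}(-1)^j\frac{\vartheta^{l+j}(A)_{2l+2j}}{l!\,j!},\qquad l=0,1,\dots
\]
These numbers sum to one by the binomial theorem. They are nonnegative when $A\le K$, because the terms then alternate and decrease in size. Since $\E(A)_i=\mu^i$, we have $\E\,\Pi(l\mid A)=e^{-\vartheta\mu^2}(\vartheta\mu^2)^l/l!$. Moreover $\E[(A)_{2i}\one\{A>K\}]\le e\mu^K$ for every $i$, so
\[
\E\Big[\one\{A>K\}\sum_l|\Pi(l\mid A)|\Big]\le e^{1+2\vartheta}\mu^K,
\]
which is negligible. Drawing from $\Pi(\cdot\mid A)$ when $A\le K$, and returning zero otherwise, therefore gives the desired count up to a negligible total variation error.

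Do this in each cell with $\vartheta_c=k\int w_c'/(K^3\tp_c)$, and draw that many points with density proportional to $w_c'$. The result is a Poisson process with intensity proportional to $f_1$ and total mean of order $N^2/(kK^3)\gg n$. For any fixed $M$, random ordering thus provides $n+1$ \emph{pools} of $M$ i.i.d.\ points from $Q_1$, up to total variation error $o(1)$.

\paragraph{The test.}
Run $J=\lfloor q/2\rfloor$ trials. In each trial, independently for each $i$, draw the $i$th point from $Q_0$ with probability $\rho$, and otherwise uniformly from pool $i$. Certify if no trial fails.

Let $F:\cZ^{n+1}\to[0,1]$ be the failure probability of a trial on given points. Let $U$ be the failure probability given the pools. Then $\E U=\int F\,dP'^{\,n+1}$, so \eqref{eq:EU} holds by Lemma~\ref{lem:product}. The power claim follows by a union bound. Validity rests on a reverse hypercontractive inequality.

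\begin{Lemma}\label{lem:reverse}
For each $b\in(3/4,1)$ there is $M$, depending only on $b$, such that $\E[1/U]\le(\E U)^{-1/b}$.
\end{Lemma}

Choose $b$ with $1/b<\beta$. If $\delta^*>\delta$, the probability that no trial fails is at most
\[
\E e^{-JU}+o(1)\le\E[1/U]/J+o(1)\le C\delta^{\beta-1/b}+o(1)\to0 .
\]
So the test is valid for all large $n$, and for smaller $n$ we never certify. This proves the theorem.\qed

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Write $Qf=\int f\,dQ$. For one pool $W_1,\dots,W_M$ and a bounded $f>0$, put $Tf=\rho Q_0f+\frac{1-\rho}{M}\sum_jf(W_j)$. We first prove
\begin{equation}\label{eq:single}
\|Tf\|_{-1}:=1/\E[1/Tf]\ \ge\ \|f\|_b:=(P'f^b)^{1/b}.
\end{equation}
Scale so that $P'f=1$. The function $\varphi(x)=1+b(x-1)-x^b$ is strongly convex on bounded intervals, with $\varphi(1)=\varphi'(1)=0$ and $\varphi'(x)\to b>3/4$ as $x\to\infty$. Hence there are $x_0>1$ and $c_1>0$ such that
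\[
\varphi(x)\ge c_1(\min\{x,x_0\}-1)^2+\tfrac34(x-x_0)_+ .
\]
Put $g=\min\{f,x_0\}$, $e=P'(f-g)$ and $v=P'(g-1)^2$. Since $P'f^b\le1$,
\[
\|f\|_b\le P'f^b=1-P'\varphi(f)\le1-c_1v-\tfrac34e .
\]
On the other hand, $\rho Q_0\ge P'/4$ gives $Tf\ge Y:=Tg+e/4\ge1/4$. We have $\E Y=1-\frac34e$ and $\Var Y\le v/M$. The identity
\[
\E\frac1Y=\frac1{\E Y}+\E\frac{(Y-\E Y)^2}{Y(\E Y)^2}
\]
then yields $\|Y\|_{-1}\ge\E Y-4\Var Y$. So \eqref{eq:single} holds when $M\ge4/c_1$.

The inequality tensorizes in the usual way \citep{mos13}. For two coordinates, with inner norms taken first,
\[
\|T_1T_2F\|_{-1}\ \ge\ \big\|\,\|T_2F\|_b\,\big\|_{-1}\ \ge\ \big\|\,\|T_2F\|_{-1}\,\big\|_b\ \ge\ \|F\|_b .
\]
In the middle terms, $\|\cdot\|_b$ acts on the first coordinate and $\|\cdot\|_{-1}$ on the second pool. The middle inequality is the reverse Minkowski inequality. By induction, and a limit if $F$ has zeros, $\|U\|_{-1}\ge\|F\|_b$. Finally $F^b\ge F$, so $\|F\|_b\ge(\E U)^{1/b}$.
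\end{proof}

\section{Additional lemmas}\label{app:aux}

\begin{Lemma}\label{lem:weights}
Let $L\ge1$ be an integer and $m\ge2(\lceil s\rceil L+1)$. There are functions $w_c$ on $\cZ$ with $|w_c-\one_c|\le C/L$, such that each is supported on at most $C$ cells, at most $C$ of them are nonzero at any point, and
\[
\Big\|p-\sum_cw_cp_c\Big\|_\infty\le C(L/m)^s\qquad\text{for all }P\in\cP_s .
\]
If $s\le1$ then $w_c=\one_c$.
\end{Lemma}

\begin{proof}
Let $r=\lceil s\rceil-1$, and start with $d=1$. Rescale and reflect so that the given point $u$ lies in the cell $[0,1]$, with at least half of the grid to the right of $0$. For a polynomial $\pi$ of degree at most $r$, put $\bar\pi(x)=\int_x^{x+1}\pi$. The map $\pi\mapsto\bar\pi$ is invertible and fixes constants. Hence
\[
\pi(u)=\bar\pi(0)+\sum_{i=1}^rB_i(u)\,\bar\pi^{(i)}(0)
\]
for some fixed polynomials $B_i$. If $\ell_0,\dots,\ell_r$ is the Lagrange basis at $0,\dots,r$, then $\bar\pi^{(i)}(0)=L^{-i}\sum_j\ell_j^{(i)}(0)\,\bar\pi(jL)$. This writes $\pi(u)$ as a combination of its averages over the cells $[jL,jL+1]$, with weights $\one\{j=0\}+O(1/L)$.

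In dimension $d$, take products of these weights, separately for each value in $\cF$. They reproduce the Taylor polynomial of $p$ at the given point. On the cells involved, that polynomial differs from $p$ by $O((L/m)^s)$.
\end{proof}

\begin{Lemma}\label{lem:pilot}
From $N'\to\infty$ observations one can compute $\tp:\cZ\to[1/\Lambda,\Lambda]$ such that, uniformly over $\cP_s$, $\|\tp-p\|_\infty\le N'^{-s/(2s+d)}\log N'$ with probability $1-o(1)$.
\end{Lemma}

\begin{proof}
Use Lemma~\ref{lem:weights} with $L=1$ and $m\asymp N'^{1/(2s+d)}$. Replace each $p_c$ by its empirical value, and clip the result to $[1/\Lambda,\Lambda]$. The bias is $O(m^{-s})$. By Bernstein's inequality and a union bound, the random error is $O(\sqrt{m^d\log N'/N'})$ with probability $1-o(1)$.
\end{proof}

\begin{Lemma}\label{lem:product}
Let $\gamma=n^{-1/4-c_0}$ with $c_0>0$, and let $P'$ have density $p(1+O(\gamma^2))$. Then, uniformly over $F:\cZ^{n+1}\to[0,1]$, we have $\int F\,dP'^{\,n+1}=(1+o(1))\int F\,dP^{n+1}$ up to a negligible additive error.
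\end{Lemma}

\begin{proof}
Under either product law, the log-likelihood ratio is a sum of $n+1$ i.i.d.\ terms of size $O(\gamma^2)$ and mean $O(\gamma^4)$. By Hoeffding's inequality, it exceeds $n^{-c_0}$ in absolute value with probability at most $2\exp(-n^{2c_0}/C)$. Off this event, the two densities agree up to a factor $1+o(1)$.
\end{proof}

\end{document}
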